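# ADAPTIVE STOCHASTIC APPROXIMATION OF AN IMPLICITLY DEFINED FUNCTION: EFFICIENCY AND MINIMAX COST

Claude

*Autonomous unpublished manuscript*

A regression function $M(x,s)$ vanishes at $x=\beta'U(s)$, where $U$ is known and $\beta\in\mathbb R^k$ is not. Independent, identically distributed covariates $s_n$ arrive, a level $x_n$ is selected for each, and $M(x_n,s_n)$ is measured once, with error. Ruppert (1981) found the best asymptotic covariance in a class of Robbins-Monro recursions for $\beta$. His optimal recursion uses the slope $F(s)$ of $M$ at its root. We attain the same covariance with $F$ unknown and merely measurable, at an expected cost $E\sum_{i\le n}M(x_i,s_i)^2\sim k\sigma^2\log n$. We assume that $U$ is bounded and that the error variance tends to $\sigma^2$. We also assume known bounds on the secant slopes of $M$, the second moment matrix of $U$, and the fourth moments of the errors. Under additional Lipschitz conditions at the root, we find the exact limit of the minimax cost divided by $\log n$, for every class of slope functions within these bounds. The limit is $k\sigma^2$ if and only if the class is totally bounded. The metric entropy of the class determines the excess over $k\sigma^2\log n$, up to constant factors and a term of order $\log\log n$.

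*AMS subject classifications.* Primary 62L20; secondary 62C20, 62G20.

*Key words and phrases.* Adaptive stochastic approximation, asymptotic normality, process control, metric entropy.

## 1. Introduction.

Consider a process whose expected output $M(x,s)$ depends on a control $x$ and on a covariate $s$ from an abstract space $S$. At time $n$ the experimenter sees $s_n$, selects $x_n$, and records an unbiased measurement $Y_n$ of $M_n=M(x_n,s_n)$. The desired output is $0$, and it is produced by $x=\beta'U(s)$. In a clinical application, $s_n$ describes a patient and $x_n$ is the dose. One wants an accurate estimate of $\beta$ and a small cost $\sum_{i\le n}M_i^2$.

For independent covariates with law $\mu$, Ruppert (1981) studied the rule $x_n=\beta_n'U(s_n)$ with

$$\beta_{n+1}=\beta_n-n^{-\alpha}h(s_n)Y_nDU(s_n). \tag{1.1}$$

The function $h$ and the matrix $D$ are fixed in advance. His Theorem 3.1 gives the asymptotic distribution of $\beta_n$. By his Theorem 3.4, the best limit is

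$$n^{1/2}(\beta_n-\beta)\to_{\mathscr D}N(0,\sigma^2A^{-1}),\qquad A=\int F^2UU'\,d\mu, \tag{1.2}$$

where $F(s)$ is the derivative of $M(\cdot,s)$ at its root. This limit is obtained with $\alpha=1$, $h=F$ and $D=A^{-1}$, so the optimal rule depends on an unknown function. Ruppert describes an adaptive version, from his 1978 report, that needs two measurements at each $s_n$. He leaves open whether one measurement suffices.

Without covariates the unknown slope is a number. That case was treated by Venter (1967), Anbar (1978), and Lai and Robbins (1979, 1981), who obtained efficiency together with logarithmic cost. Yu, Banerjee and Ritov (2025) give a recent alternative approach to efficiency. Wei (1987) treated an unknown Jacobian matrix, and Lai (1986) studied logarithmic cost in parametric control models.

The averaging method of Ruppert (1988) and Polyak and Juditsky (1992) removes the need to choose $D$. Its covariance still depends on $h$, and its cost grows like a power of $n$. Choosing $h$ is a problem of optimal instruments. Newey (1990) estimates such instruments from an independent sample, and Chen et al. (2023) recursively estimate the best combination of a fixed finite set of them. Our difficulty is that good control destroys the information about $F$. A design with logarithmic cost supplies information about $F$ of order only $\log n$.

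Section 3 answers Ruppert's question under assumptions A1–A4 below. One recursion of the form (1.1), with $h$ and $D$ revised $O(\log\log n)$ times, satisfies (1.2) and has expected cost asymptotic to $k\sigma^2\log n$ (Theorem 3.1). It always uses $x_n=\beta_n'U(s_n)$, with no added perturbation, and it needs no smoothness of $F$. The assumptions are stronger than those needed for fixed $h$ and $D$. We require bounded $U$, bounded fourth moments, and known bounds, including bounds $a$ and $b$ on the slopes.

Section 4 adds a Lipschitz condition and considers the minimax cost $\mathcal R_n(\mathscr C)$, over all procedures, when $|\beta|\le1$ and $F$ lies in a class $\mathscr C$ of $[a,b]$-valued functions. Theorem 4.1 bounds $\mathcal R_n(\mathscr C)-k\sigma^2\log n$ above and below by the same entropy functional. For a Hölder ball of smoothness $r$ on $[0,1]^d$, with $|U|^2\mu$ comparable to Lebesgue measure, it gives

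$$\mathcal R_n(\mathscr C)-k\sigma^2\log n\asymp(\log n)^{d/(2r+d)}. \tag{1.3}$$

Theorem 4.2 evaluates $\lim\mathcal R_n(\mathscr C)/\log n$ for every $\mathscr C$. For the class of all measurable $[a,b]$-valued functions and nonatomic $\mu$, the limit is $k\sigma^2(a+b)^2/(4ab)$. We know of no earlier minimax result for this problem with an infinite dimensional slope.

Several of our tools are borrowed. Learning a slope from the fluctuations of the design is the idea of Anbar and of Lai and Robbins. Our safeguard is in the spirit of supervisory switching (Morse, 1996), and our treatment of exponential weights is in the spirit of Zhang (2006). Raginsky (2010) bounds control cost from below by mutual information. We combine that idea with an inequality of Haussler and Opper (1997) and a Gaussian calculation of the kind used in risk-sensitive control (Jacobson, 1973). We also use Young measures (Valadier, 1990) and the van Trees inequality (Gill and Levit, 1995). Keskin and Zeevi (2014), among others, have applied the latter to cumulative cost.

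## 2. Assumptions, definitions, and notation.

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|X\|_p=(E|X|^p)^{1/p}$. Symmetric matrices are ordered by positive semidefiniteness. Let $(S,\mathscr S,\mu)$ be a probability space, let $U:S\to\mathbb R^k$ be measurable, and put $U_n=U(s_n)$. The statistician knows $U$ and constants $0<a<b$, $\lambda>0$ and $K>0$.

ASSUMPTIONS.

A1. $\mathscr S$ is countably generated, $|U|\le1$, and $\int UU'd\mu\ge\lambda I$.

A2. For some $\beta\in\mathbb R^k$,
$$M(x,s)=\tilde F(x,s)(x-\beta'U(s)),$$
where $\tilde F$ is jointly measurable, $a\le\tilde F\le b$, and each $\tilde F(\cdot,s)$ is continuous at $\beta'U(s)$. Put $F(s)=\tilde F(\beta'U(s),s)$.

A3. There are $\sigma$-algebras $\mathscr F_n\subset\mathscr F_n^*\subset\mathscr F_{n+1}$, with conditional expectations $E_n$ and $E_n^*$. The pair $(s_n,x_n)$ is $\mathscr F_n^*$-measurable, and $s_n$ has law $\mu$ and is independent of $\mathscr F_n$. The response $Y_n=M_n+\varepsilon_n$ is $\mathscr F_{n+1}$-measurable, $E_n^*\varepsilon_n=0$, and $E_n^*\varepsilon_n^4\le K$. Put $\sigma_n^2=E_n^*\varepsilon_n^2$.

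A4. $E|\sigma_n^2-\sigma^2|\to0$ for a constant $\sigma>0$.

A5. $|\tilde F(x,s)-F(s)|\le K|x-\beta'U(s)|$, and $|\sigma_n^2-\sigma^2|\le K|x_n-\beta'U_n|$ for a constant $\sigma>0$.

REMARK. A2 says that the root lies exactly in the span of $U$. This is essentially required by Ruppert's Theorem 3.1 as well, since his assumption A2, evaluated at $\beta$, forces $M(\beta'U(s),s)U(s)=0$ almost everywhere.

Let $\mathscr H$ be the set of measurable functions from $S$ to $[a,b]$. For bounded measurable $g$, define
$$\|g\|^2=\int g^2|U|^2d\mu,\qquad A_g=\int g^2UU'd\mu,\qquad B_g=\int gFUU'd\mu.$$
Thus $A=A_F$. For $g\in\mathscr H$ we have $a^2\lambda I\le A_g\le b^2I$ and $|B_g-A_g|\le b\|g-F\|$.

Let $\pi$ be a probability on a countable subset of $\mathscr H$. For $g_0\in\mathscr H$ and $t\ge0$, define
$$\psi(g_0,t)=-\log\sum_g\pi(g)e^{-t\|g-g_0\|^2}.$$
This function of $t$ is nondecreasing and concave, it vanishes at $0$, and
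$$\psi(g_0,t)\le\inf_g\{\log(1/\pi(g))+t\|g-g_0\|^2\}. \tag{2.1}$$
Fix a countable algebra generating $\mathscr S$. Call $\pi$ *universal* if it charges every rational-valued simple function in $\mathscr H$ based on that algebra. The support of a universal $\pi$ is dense in $(\mathscr H,\|\cdot\|)$, whatever $\mu$ is.

*The procedure.* Put $t_j=3^j$ and $n_j=2^{t_j}$ for $j\ge0$, so that $n_{j+1}=n_j^3$. The $j$th *epoch* is the set of integers $I_j=[n_j,n_{j+1})$. It is the union of the *blocks* $J_l=[2^l,2^{l+1})$ with $t_j\le l<t_{j+1}$. Set $\beta_1=\beta_2=0$, $x_n=\beta_n'U_n$, and
$$\beta_{n+1}=\beta_n-n^{-1}h_j(s_n)Y_n\tilde D_nU_n,\qquad n\in I_j. \tag{2.2}$$
The weights and matrices are chosen as follows.

(i) Let $h_0=h_1=h_2\equiv a$ and $\eta=(2b^2+8K^{1/2})^{-1}$. For $j\ge0$ put
$$L_j(g)=\sum_{n\in I_j}\{Y_n-g(s_n)(\beta_n-\beta_{n_{j+2}})'U_n\}^2.$$
Let $\pi_j$ be the probability proportional to $\pi(g)e^{-\eta L_j(g)}$, and let $h_{j+3}=\sum_g\pi_j(g)g$.

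(ii) Let $D_0=(a^2\lambda)^{-1}I$. For $j\ge1$, average $h_j(s_n)^2U_nU_n'$ over $n\in I_{j-1}$. Raise every eigenvalue of this average that is below $a^2\lambda$ to $a^2\lambda$, and let $D_j$ be the inverse of the result.

(iii) Let $v_l=2^{l/2}|\beta_{2^{l+1}}-\beta_{2^l}|$. A block $J_l$ of epoch $j$ is *regular* if $\sum_{t_j\le m<l}v_m^2\le\Gamma t_j$, and *safe* otherwise. Take $\tilde D_n=D_j$ on regular blocks and $\tilde D_n=D_0$ on safe blocks.

Here $\Gamma$ is any fixed number with $\Gamma\ge\Gamma_0$. The constant $\Gamma_0$ depends only on $k,a,b,\lambda,K$ and is specified in the proof of Lemma 3.5.

REMARKS. A poor estimate of $F$ can make the gain too small, and then the cost grows like a power of $n$. Rule (iii) detects this from the movement of $\beta_n$. The epoch lengths are chosen to simplify the proofs, and we make no claim about small samples.

The symbol $C_*$ denotes constants depending only on $k,a,b,\lambda,K$. The positive constants $c$ and $C$ may also depend on $\sigma$, $\Gamma$ and a bound on $|\beta|$. They never depend on $\pi$ or $F$. All these constants may change from line to line.

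## 3. Asymptotic properties of the adaptive estimates.

THEOREM 3.1. *Suppose that* A1–A3 *hold, together with* A4 *or* A5, *and that $\pi$ is universal. Then procedure* (2.2) *satisfies $E\|h_j-F\|^2\to0$,*
$$n^{1/2}(\beta_n-\beta)\to_{\mathscr D}N(0,\sigma^2A^{-1}),\qquad\text{and}\qquad\frac1{\log n}E\sum_{i=1}^nM_i^2\to k\sigma^2.$$

THEOREM 3.2. *Suppose that* A1–A3 *and* A5 *hold. For every $\pi$ and every $n\ge16$, procedure* (2.2) *satisfies*
$$E\sum_{i=1}^nM_i^2\le k\sigma^2\log n+C\psi(F,\log n)+C\log\log n.$$

The proofs rest on six lemmas. In all of them $\pi$ is arbitrary, and we assume A1–A3 and either A4 or A5. For $n\in I_j$ write
$$\Delta_n=\beta_n-\beta,\qquad e_n=\Delta_n'U_n,\qquad X_n=h_j(s_n)Y_nU_n,$$
$$\tilde B_n=\int h_j(s)\tilde F(\beta_n'U(s),s)UU'd\mu,\qquad\xi_n=X_n-\tilde B_n\Delta_n.$$
Then $a^2\lambda I\le\tilde B_n\le b^2I$, $E_n\xi_n=0$, and $E_n|\xi_n|^p\le C_*(1+|\Delta_n|^p)$ for $p=2,4$. The recursion becomes
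$$\Delta_{n+1}=(I-n^{-1}\tilde D_n\tilde B_n)\Delta_n-n^{-1}\tilde D_n\xi_n. \tag{3.1}$$
With $P_n=(n-1)\Delta_n\Delta_n'$, we also have
$$P_{n+1}-P_n=\Delta_n\Delta_n'-\tilde D_nX_n\Delta_n'-\Delta_nX_n'\tilde D_n+n^{-1}\tilde D_nX_nX_n'\tilde D_n. \tag{3.2}$$
By induction, $\|\Delta_n\|_4\le C$ on any fixed finite range of $n$. Finitely many epochs can therefore be absorbed into the constants, and we take $j$ large whenever convenient.

For $2^l\le n\le2^{l+1}$ let $T_{l,n}=\sum_{i=2^l}^{n-1}\xi_i/i$. Define
$$Z_l=2^{l/2}\Delta_{2^l},\qquad\zeta_l=2^{l/2}\max_n|T_{l,n}|.$$

LEMMA 3.1. *Let $\rho_*=a^2\lambda/b^2$ and $2^l\ge1/\rho_*$. Let $D$ be the matrix used on $J_l$, and put $|x|_D=|D^{-1/2}x|$. Let $\rho_l$ be the least eigenvalue among the matrices $D^{1/2}\tilde B_nD^{1/2}$, $n\in J_l$. Then*
$$2^{l/2}\max_{2^l\le n\le2^{l+1}}|\Delta_n|\le C_*(|Z_l|+\zeta_l), \tag{3.3}$$
$$|Z_{l+1}|_D\le2^{1/2-\rho_l}|Z_l|_D+C_*\zeta_l, \tag{3.4}$$
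$$|Z_{l+1}|\le C_*(v_l+\zeta_l). \tag{3.5}$$
*On a safe block, $\rho_l\ge1$.*

PROOF. The eigenvalues in question lie in $[\rho_*,1/\rho_*]$, and they are at least $1$ when $D=D_0$. Hence $I-n^{-1}D\tilde B_n$ has $|\cdot|_D$-operator norm at most $1-\rho_l/n$. By (3.1), $y_n=\Delta_n+DT_{l,n}$ satisfies
$$y_{n+1}=(I-n^{-1}D\tilde B_n)y_n+n^{-1}D\tilde B_nDT_{l,n}.$$
Since $\log2\le\sum_{J_l}n^{-1}\le1$, iteration gives (3.3) and (3.4). Next, $v_l=|Z_l-2^{-1/2}Z_{l+1}|$, so (3.4) gives
$$|Z_l|_D\le C_*v_l+2^{-\rho_*}|Z_l|_D+C_*\zeta_l.$$
Thus $|Z_l|\le C_*(v_l+\zeta_l)$, and (3.5) follows from (3.3). □

Define
$$\Sigma_j=\sum_{t_j\le l<t_{j+1}}\zeta_l^2,\qquad H_j=\Sigma_j+\sum_{t_j\le l\le t_{j+1}}|Z_l|^2,\qquad W_j=\sum_{n\in I_j}\Delta_n\Delta_n'.$$
By (3.3),
$$\operatorname{tr}W_j\le CH_j,\qquad n|\Delta_n|^2\le CH_j\quad(n_j\le n\le n_{j+1}). \tag{3.6}$$
The next lemma shows that the cost is logarithmic however poor the estimates $h_j$ are.

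LEMMA 3.2. *We have $\|H_j\|_2\le Ct_j$, $\|\zeta_l\|_4\le C$, and $\|\Delta_n\|_4^2\le Cn^{-1}\log n$ for $n\ge2$. There are constants $C_0$, of type $C_*$, and $C_1$, of type $C$, such that*
$$E(\Sigma_j-C_0t_j)_+\le C,\qquad E(H_j-C_1t_j)_+\le C. \tag{3.7}$$
*Consequently, for every random variable $\chi$ with $0\le\chi\le1$,*
$$E(\chi H_j)\le C(1+t_jE\chi). \tag{3.8}$$

PROOF. The regular blocks of epoch $j$ have indices $t_j,\dots,\tau$ for some $\tau\ge t_j$. By (3.5) and rule (iii),
$$\sum_{t_j<l\le\tau}|Z_l|^2\le C(t_j+\Sigma_j).$$
Apply (3.3) on $J_\tau$ and (3.4) on the safe blocks. For $\tau<l\le t_{j+1}$ this gives
$$|Z_l|\le C2^{-(l-\tau)/2}|Z_\tau|+C\sum_{m=\tau}^{l-1}2^{-(l-m)/2}\zeta_m.$$
Separating the cases $\tau=t_j$ and $\tau>t_j$, we obtain
$$H_j\le C(|Z_{t_j}|^2+t_j+\Sigma_j),\qquad|Z_{t_{j+1}}|^2\le C(4^{-t_j}|Z_{t_j}|^2+t_j+\Sigma_j).$$
Therefore
$$H_j\le C(4^{-t_{j-1}}H_{j-1}+t_j+\Sigma_{j-1}+\Sigma_j). \tag{3.9}$$

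For a block of epoch $j$, Burkholder's inequality and (3.6) give
$$\|\zeta_l\|_4^2\le C2^l\sum_{n\in J_l}n^{-2}\|\xi_n\|_4^2\le C(1+\|H_j\|_2/n_j).$$
Hence $\|\Sigma_j\|_2\le Ct_j(1+\|H_j\|_2/n_j)$. For large $j$, (3.9) now yields
$$\|H_j\|_2\le Ct_j+\tfrac12(\|H_{j-1}\|_2+\|H_j\|_2).$$
These norms are finite and $t_j$ grows geometrically, so $\|H_j\|_2\le Ct_j$. The other two moment bounds follow.

By Doob's inequality, $E_{2^l}\zeta_l^2\le C_*+C_*E_{2^l}\max_{J_l}|\Delta_n|^2$. The last terms, summed over the epoch, have expectation at most $Ct_j^2/n_j\le C$. The martingale sum $N=\sum_l(\zeta_l^2-E_{2^l}\zeta_l^2)$ over the epoch has $EN^2\le Ct_j$, and $(N-t_j)_+\le N^2/(4t_j)$. This proves the first part of (3.7), with $C_0=2C_*+1$. The second part follows from the first and (3.9). Finally, $\chi H_j\le C_1t_j\chi+(H_j-C_1t_j)_+$. □

We now collect the approximation errors. Let
$$\omega(u)=\sup_{|\gamma-\beta|\le u}\int|\tilde F(\gamma'U(s),s)-F(s)|\,d\mu,\qquad\omega_j=\omega(\max_{I_j}|\Delta_n|),$$
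$$w_j=t_j^{-1}+E\omega_j+\max_{n\in I_j}E|\sigma_n^2-\sigma^2|.$$
We have $\omega\le b$, and $\omega(0+)=0$ by bounded convergence. Also $E\max_{I_j}|\Delta_n|^2\le Ct_j/n_j$. Hence $w_j\to0$, and under A5 we have $w_j\le C/t_j$. For $n\in I_j$,
$$|\tilde B_n-B_{h_j}|\le b\omega_j,\qquad E|E_nX_nX_n'-\sigma^2A_{h_j}|\le Cw_j. \tag{3.10}$$
The second bound holds because $E_n^*Y_n^2=M_n^2+\sigma_n^2$.

Put $r_j=|D_j^{-1}-A_{h_j}|$. The function $h_j$ is determined by $\mathscr F_{n_{j-1}}$, so the average in (ii) has conditionally independent terms with mean $A_{h_j}$. Raising its eigenvalues at most doubles its distance from $A_{h_j}$. Thus
$$Er_j^2\le C/n_j. \tag{3.11}$$

LEMMA 3.3. *With probability at least $1-Cw_j$, we have $ct_jI\le W_j\le Ct_jI$.*

PROOF. Define
$$N_j=\max_{m\in I_j}\Big|\sum_{n=n_j}^m\tilde D_n\xi_n\Delta_n'\Big|,\qquad V_j=\sum_{n_j\le n<n_j^2}n^{-1}\tilde D_n(X_nX_n'-\sigma^2A_{h_j})\tilde D_n.$$
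By Doob's inequality and Lemma 3.2, $EN_j^2\le C\sum_{I_j}E(|\Delta_n|^2+|\Delta_n|^4)\le Ct_j$. The martingale part of $V_j$ has bounded second moment, so (3.10) gives $E|V_j|\le Ct_jw_j$. Also, for some $c_0>0$,
$$\sum_{n_j\le n<n_j^2}n^{-1}\sigma^2\tilde D_nA_{h_j}\tilde D_n\ge4c_0t_jI.$$
By (3.7) and Markov's inequality, outside an event of probability at most $Cw_j$ we have
$$H_j\le(C_1+1)t_j,\qquad|V_j|\le c_0t_j,\qquad2N_j\le c_0t_j.$$
When these hold, (3.6) gives the upper bound on $W_j$. Moreover, some $l\in[2t_j,3t_j]$ has $|Z_l|^2\le C_1+1$. Sum (3.2) over $n_j\le n<2^l$ and discard nonnegative terms. For every unit vector $u$, the Cauchy-Schwarz inequality gives
$$3c_0t_j\le\sum n^{-1}(u'\tilde D_nX_n)^2\le|Z_l|^2+2N_j+C(\operatorname{tr}W_j)^{1/2}(u'W_ju)^{1/2}.$$
For large $j$ this forces $u'W_ju\ge ct_j$. □

LEMMA 3.4. *For $g_0\in\mathscr H$ put*
$$\delta_j(g_0)=E\sup_{g:\pi(g)>0}\Big|\sum_{n\in I_j}(g-g_0)(s_n)(F-g_0)(s_n)e_n^2\Big|.$$
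*There is a positive integer $i_0\le C$ such that*
$$t_jE\|h_{j+3}-g_0\|^2\le C\{\psi(g_0,3^{j+i_0})-\psi(g_0,3^{j-i_0})+t_jw_j+\delta_j(g_0)\}.$$

PROOF. For given $g$, let $d_n=(g-g_0)(s_n)$, $u_n=d_n^2e_n^2-2d_ne_n\varepsilon_n$, and $\ell(g)=\eta\sum_{I_j}u_n$. We first show that
$$\Xi=\sup_{g:\pi(g)>0}|\eta L_j(g)-\eta L_j(g_0)-\ell(g)|\quad\text{satisfies}\quad E\Xi\le C(t_jw_j+\delta_j(g_0)). \tag{3.12}$$
Replacing $\beta_{n_{j+2}}$ by $\beta$ changes $L_j(g)$, uniformly in $g\in\mathscr H$, by at most
$$C|\Delta_{n_{j+2}}|\sum_{I_j}(|Y_n|+|\Delta_n|+|\Delta_{n_{j+2}}|).$$
This has expectation at most $Cn_{j+1}\|\Delta_{n_{j+2}}\|_2\le C$. After the replacement, the $n$th term of $L_j(g)-L_j(g_0)$ is
$$u_n-2d_n(F-g_0)(s_n)e_n^2-2d_n\{\tilde F(x_n,s_n)-F(s_n)\}e_n^2.$$
The middle terms contribute at most $2\delta_j(g_0)$. The last terms contribute at most $2bE(\omega_j\operatorname{tr}W_j)\le Ct_jw_j$, by (3.8). This proves (3.12).

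Let $q_n=E_nu_n=\int(g-g_0)^2(\Delta_n'U)^2d\mu$. When $|\Delta_n|\le1$,
$$\eta^2E_nu_n^2\le\eta^2(b^2+4K^{1/2})q_n=\eta q_n/2.$$
Since $e^x1\{|x|\le1\}\le1+x+x^2$ for all real $x$,
$$E_n\big[e^{\pm\eta u_n}1\{|\eta u_n|\le1,\ |\Delta_n|\le1\}\big]\le\exp(\pm\eta q_n+\eta q_n/2). \tag{3.13}$$

Let $\Omega_j$ be the event that the bounds of Lemma 3.3 hold and that $|\Delta_n|\le1$ and $4b\eta|\Delta_n||\varepsilon_n|\le1$ throughout $I_j$. A union bound using fourth moments gives
$$P(\Omega_j^c)\le Cw_j+C\sum_{n\ge n_j}n^{-2}\log^2n\le Cw_j.$$
Put $z(g)=t_j\|g-g_0\|^2$. On $\Omega_j$ all the indicators in (3.13) equal $1$, and $cz(g)\le\sum q_n\le Cz(g)$. The two product supermartingales furnished by (3.13) therefore give
$$E[1_{\Omega_j}e^{-\ell(g)}]\le e^{-2\alpha z(g)},\qquad E[1_{\Omega_j}e^{\ell(g)}]\le e^{z(g)/\alpha}, \tag{3.14}$$
provided that the constant $\alpha=3^{-i_0}$ is small enough.

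Write $\psi_\pm=\psi(g_0,3^{j\pm i_0})$. By convexity and Jensen's inequality,
$$\alpha t_j\|h_{j+3}-g_0\|^2\le\log\sum\pi_je^{\alpha z}\le2\Xi+\log\sum\pi e^{\alpha z-\ell}-\log\sum\pi e^{-\ell}.$$
By the Cauchy-Schwarz inequality, $e^{-2\psi_+}\le(\sum\pi e^{-\ell})(\sum\pi e^{\ell-2z/\alpha})$. Using $\log x\le x$, we conclude that
$$\alpha t_j\|h_{j+3}-g_0\|^2\le2\Xi+\psi_+-\psi_-+e^{\psi_-}\sum\pi e^{\alpha z-\ell}+e^{\psi_+}\sum\pi e^{\ell-2z/\alpha}.$$
By (3.14), each of the last two terms has integral at most $1$ over $\Omega_j$. On $\Omega_j^c$, use $\|h_{j+3}-g_0\|\le b$. Together with (3.12), this proves the lemma. □

Define
$$p_j=\sum_{i=j-1}^j\big(E|B_{h_i}-A_{h_i}|^2+w_i\big),\qquad\theta_j=\max_{n\in I_j}|\tilde B_n-D_j^{-1}|,$$
and note that $t_j^{-1}\le p_j\le C$. Let $\mathcal E_j=\{\theta_j\le a^2\lambda/4\}$. Let $\mathcal A_j$ be the event that epoch $j$ contains a safe block. By (3.10) and (3.11),
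$$E(\theta_{j-1}^2+\theta_j^2)\le Cp_j,\qquad P(\mathcal E_{j-1}^c\cup\mathcal E_j^c)\le Cp_j. \tag{3.15}$$

LEMMA 3.5. *We have $P(\mathcal A_j)\le Cp_j$. For $n_j\le n\le n_{j+1}$,*
$$nE[|\Delta_n|^2;\mathcal E_{j-1}\cap\mathcal E_j]\le C,\qquad nE|\Delta_n|^2\le Ct_jp_j. \tag{3.16}$$

PROOF. On $\mathcal E_j$, every block of epoch $j$ has $\rho_l\ge3/4$. The matrix changes at most once during the epoch. With $q=2^{-1/4}$, (3.4) therefore gives
$$|Z_l|\le C_*q^{l-t_j}|Z_{t_j}|+C_*\sum_{m=t_j}^{l-1}q^{l-m}\zeta_m,\qquad t_j\le l\le t_{j+1}, \tag{3.17}$$
on $\mathcal E_j$. Applied to epoch $j-1$, this yields $E[|Z_{t_j}|^2;\mathcal E_{j-1}]\le C(q^{4t_{j-1}}t_{j-1}+1)\le C$. Applying it again to epoch $j$, and using (3.3), proves the first bound in (3.16). The second follows from (3.6), (3.8) and (3.15).

On $\mathcal E_j$, (3.17) also gives $\sum_{t_j\le l<t_{j+1}}v_l^2\le C_2(|Z_{t_j}|^2+\Sigma_j)$, with $C_2$ of type $C_*$. Set
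$$\Gamma_0=C_2(C_0+1).$$
Neither $C_0$ nor $C_2$ depends on $\Gamma$, so this choice is not circular. On $\mathcal A_j\cap\mathcal E_j$ we must have $|Z_{t_j}|^2+(\Sigma_j-C_0t_j)_+>t_j$. Markov's inequality, (3.7), (3.15) and (3.16) now give $P(\mathcal A_j)\le Cp_j$. □

LEMMA 3.6. *Let $N\in I_j$ and $\Lambda=\sum_{n=n_j}^Nn^{-1}$. Then*
$$\Big|E\sum_{n=n_j}^NM_n^2-k\sigma^2\Lambda\Big|\le Ct_j(p_j+E\|h_j-F\|^2), \tag{3.18}$$
$$E\sum_{n=n_j}^NM_n^2\le\sigma^2\Lambda E\operatorname{tr}(AA_{h_j}^{-1})+Ct_jp_j^{1/2}. \tag{3.19}$$

PROOF. Write $h=h_j$, and let $Q$ be a symmetric $\mathscr F_{n_j}$-measurable matrix with $|Q|\le b^2$. Multiply (3.2) by $Q$, take traces and expectations, and sum from $n_j$ to $N$. By (3.16), the boundary terms are $O(t_jp_j)$. Thus
$$E\sum\Delta_n'(2Q\tilde D_n\tilde B_n-Q)\Delta_n=\sum n^{-1}E\operatorname{tr}\{Q\tilde D_n(E_nX_nX_n')\tilde D_n\}+O(t_jp_j).$$
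We have
$$|\tilde D_n-A_h^{-1}|+|\tilde B_n-B_h|\le C(1_{\mathcal A_j}+r_j+\omega_j).$$
The right side is bounded and has expectation at most $Cp_j$. Hence (3.6), (3.8) and (3.10) give
$$E\sum\Delta_n'(2QA_h^{-1}B_h-Q)\Delta_n=\sigma^2\Lambda E\operatorname{tr}(QA_h^{-1})+O(t_jp_j).$$
Also $|E_nM_n^2-\Delta_n'A\Delta_n|\le2b\omega_j|\Delta_n|^2$.

For $Q=A_h$, the matrix on the left is $2B_h-A_h=A-A_{h-F}$, and $|A_{h-F}|\le\|h-F\|^2$. For $Q=A$, it is $A+2AA_h^{-1}(B_h-A_h)$, and $E|B_h-A_h|\le p_j^{1/2}$. In these two cases, (3.8) gives (3.18) and (3.19) respectively. □

PROOF OF THEOREM 3.1. Since $\pi$ is universal, (2.1) gives $\psi(F,t)=o(t)$. Also $\delta_j(F)=0$. Lemma 3.4 shows that $E\|h_j-F\|^2\to0$, and hence $p_j\to0$. If $n\in I_J$, then $\sum_{j\le J}t_j\le\frac32\log_2n$. Summing (3.18) proves the assertion about the cost.

By (3.1),
$$n\Delta_{n+1}=\Delta_2+\sum_{i=2}^n(I-\tilde D_i\tilde B_i)\Delta_i-\sum_{i=2}^n\tilde D_i\xi_i.$$
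Let $n\in I_j$. In the first sum, the terms with $i<n_{j-1}\le n^{1/3}$ contribute $O_P(n^{1/3})$. Over the remaining terms, $\max|I-\tilde D_i\tilde B_i|\to0$ in probability, by (3.15) and Lemma 3.5. By (3.16), $\sum_{i=n_{j-1}}^n|\Delta_i|$ has integral $O(n^{1/2})$ over $\mathcal E_{j-2}\cap\mathcal E_{j-1}\cap\mathcal E_j$. The probability of that event tends to $1$. Thus the first sum is $o_P(n^{1/2})$.

The martingale differences $\tilde D_i\xi_i$ have bounded fourth moments. By (3.10), (3.11) and Lemmas 3.2 and 3.5, their conditional covariance matrices converge in $L^1$ to $\sigma^2A^{-1}$. These two properties imply $n^{-1/2}\sum\tilde D_i\xi_i\to_{\mathscr D}N(0,\sigma^2A^{-1})$, by the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). □

PROOF OF THEOREM 3.2. Under A5, $t_jw_j\le C$. Let $n\in I_J$. By (3.18) and Lemma 3.4,
$$E\sum_{i=1}^nM_i^2-k\sigma^2\log n\le C(J+1)+C\sum_{j=0}^J\{\psi(F,3^{j+i_0})-\psi(F,3^{j-i_0})\}.$$
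The sum telescopes to at most $2i_0\psi(F,3^{J+i_0})$. Since $3^J\le\log_2n$, concavity bounds this by $C\psi(F,\log n)$. Finally, $J+1\le C\log\log n$. □

REMARK. The conclusion of Ruppert's Theorem 3.5 also carries over to the setting of Theorem 3.1. The covariate $s_n$ is independent of $\Delta_n$, and $E|\tilde F(x_n,s_n)-F(s_n)|\to0$. Hence $n^{1/2}M_n\to_{\mathscr D}F(s_0)Z'U(s_0)$, where $Z\sim N(0,\sigma^2A^{-1})$ and $s_0\sim\mu$ are independent.

## 4. Minimax cost.

Fix $\mu$ and $U$ satisfying A1, and fix $\sigma>0$ with $3\sigma^4\le K$. A *procedure* now means any measurable rule for choosing $x_i$ from $s_1,Y_1,\dots,s_{i-1},Y_{i-1},s_i$, possibly with independent randomization. For a nonempty class $\mathscr C\subset\mathscr H$, define
$$\mathcal R_n(\mathscr C)=\inf\sup E\sum_{i=1}^nM_i^2.$$
The infimum is over all procedures, which may use $\mu$, $\sigma$, $n$ and $\mathscr C$. The supremum is over all regression functions and errors satisfying A2, A3 and A5, with $|\beta|\le1$ and $F\in\mathscr C$.

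Let $N(\epsilon)$ be the largest size, possibly infinite, of a subset of $\mathscr C$ whose pairwise $\|\cdot\|$-distances exceed $\epsilon$. Put
$$\Psi(t)=\inf_{\epsilon>0}\{\log N(\epsilon)+t\epsilon^2\}.$$
Since $N(b)=1$, we have $\Psi(t)\le b^2t$.

The lower bounds use only the Gaussian linear model
$$Y_i=F(s_i)e_i+\varepsilon_i,\qquad e_i=x_i-\beta'U_i, \tag{4.1}$$
whose errors are independent with the $N(0,\sigma^2)$ density $\varphi$. We give $\beta$ the prior density $p(\beta)\propto(1-|\beta|^2)_+^4$, which has finite entropy and finite Fisher information. Our bounds on Bayes costs are uniform over nonrandomized procedures. By the theorems of Fubini and Fatou, we may therefore ignore randomization. We write $x_i(s)$ for the level that would be used at time $i$ if $s_i=s$.

THEOREM 4.1. *In this setting there are positive constants $c$ and $C$, independent of $\mathscr C$, such that for all $n\ge16$,*
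$$c\Psi(\log n)-C\log\log n\le\mathcal R_n(\mathscr C)-k\sigma^2\log n\le C\Psi(\log n)+C\log\log n.$$

The main step in the lower bound is that no procedure can avoid acquiring information about $F$.

LEMMA 4.1. *For any procedure, let $f_F$ be the joint density of $\beta$ and $(s_i,Y_i)_{i\le n}$ in model* (4.1). *For all $F,g\in\mathscr H$,*
$$\int(f_Ff_g)^{1/2}\le C\exp(-c\|F-g\|^2\log n).$$

PROOF. Fix $s_1,\dots,s_n$, and put $\bar g_i=(F+g)(s_i)/2$ and $d_i=(F-g)(s_i)$. The geometric mean of the two conditional densities of $Y_i$ is
$$\varphi(y_i-\bar g_ie_i)\exp\{-d_i^2e_i^2/(8\sigma^2)\}.$$
The density $p$ is at most $C$ times the $N(0,\sigma^2I)$ density. Let $\Phi_i(\beta,y_1,\dots,y_i)$ be the product of that normal density and the first $i$ geometric means.

For fixed $y_1,\dots,y_{i-1}$, the levels $x_1,\dots,x_i$ are fixed. As a function of $\beta$, $\Phi_{i-1}$ is then proportional to a normal density with covariance $\sigma^2V^{-1}$, where
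$$V=I+\sum_{m<i}(\bar g_m^2+d_m^2/4)U_mU_m'\le(1+b^2)iI.$$
Under this density, $e_i$ is normal with variance at least $\sigma^2|U_i|^2/\{(1+b^2)i\}$. A normal variable $e$ with variance $v$ satisfies $E\exp(-\theta e^2/2)\le(1+\theta v)^{-1/2}$ for $\theta\ge0$, whatever its mean.

Integrate $\Phi_i$ over $y_i$, then over $\beta$, and then over the earlier responses. This gives
$$\int\Phi_i\le(1+u_i)^{-1/2}\int\Phi_{i-1}\le(1-u_i/4)\int\Phi_{i-1},\qquad u_i=\frac{d_i^2|U_i|^2}{4(1+b^2)i}\le\frac14.$$
Averaging over the independent covariates bounds $\int(f_Ff_g)^{1/2}$ by
$$C\prod_{i=1}^n\Big(1-\frac{\|F-g\|^2}{16(1+b^2)i}\Big),$$
which proves the lemma. □

PROOF OF THEOREM 4.1. If $N(\epsilon)<\infty$, let $\pi$ be uniform on a largest $\epsilon$-separated subset of $\mathscr C$. By (2.1), $\psi(F,t)\le\log N(\epsilon)+t\epsilon^2$ for all $F\in\mathscr C$. Theorem 3.2 gives the upper bound.

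For the lower bound, write $\Psi=\Psi(\log n)$. If $\Psi>0$, choose $\epsilon$ with $\epsilon^2\log n=\Psi/2$. Then $\log N(\epsilon)\ge\Psi/2$, so $\mathscr C$ contains a finite $\epsilon$-separated set of size $N\ge e^{\Psi/2}$. If $\Psi=0$, use a set with one point. Let $F$ be uniform on this set and independent of $\beta$.

Let $\bar R$ be the Bayes cost of a procedure in model (4.1). We may assume that $\bar R\le(k+b^2)\sigma^2\log n$, since otherwise the desired bound holds.

Let $\mathbf Y=(s_i,Y_i)_{i\le n}$, and let $\mathcal I$ denote mutual information. Consider the reference law under which the responses are pure noise. The mean Kullback-Leibler divergence of the law of $\mathbf Y$ given $(\beta,F)$ from this reference law is $\bar R/(2\sigma^2)$. Mutual information is at most such a mean divergence. By the chain rule,
$$\frac{\bar R}{2\sigma^2}\ge\mathcal I(\beta;\mathbf Y)+\mathcal I(F;(\beta,\mathbf Y)). \tag{4.2}$$

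Choose $i\le n$ with $EM_i^2\le\bar R/n$. Let $\hat\beta'U$ be the projection of $x_i(\cdot)$ on the span of the coordinates of $U$ in $L^2(\mu)$. Then $\hat\beta$ is a function of $\mathbf Y$, and
$$a^2\lambda E|\hat\beta-\beta|^2\le EM_i^2\le Cn^{-1}\log n.$$
The conditional entropy of $\beta$ given $\mathbf Y$ is at most the entropy of $\beta-\hat\beta$. A spherical normal law maximizes entropy for a given second moment. Hence
$$\mathcal I(\beta;\mathbf Y)\ge\tfrac k2\log(n/\log n)-C. \tag{4.3}$$

For the other term we follow Haussler and Opper (1997). The divergence of the posterior law of $F$ from the probability proportional to $f_F^{1/2}$ is nonnegative. This fact and Jensen's inequality give
$$\mathcal I(F;(\beta,\mathbf Y))\ge-E\log\Big\{\frac1N\sum_g(f_g/f_F)^{1/2}\Big\}\ge-\frac1N\sum_F\log\Big\{\frac1N\sum_g\int(f_Ff_g)^{1/2}\Big\}.$$
By Lemma 4.1, the last expression is at least $-\log(e^{-\Psi/2}+Ce^{-c\Psi})\ge c\Psi-C$. Combine this with (4.2) and (4.3). □

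REMARKS. Let $S=[0,1]^d$, and suppose that $|U|^2\mu$ has a Lebesgue density bounded away from $0$ and $\infty$. Let $\mathscr C$ be the intersection of $\mathscr H$ with a Hölder ball of order $r>0$ and positive radius, centered at the constant $(a+b)/2$. Then $\log N(\epsilon)\asymp\epsilon^{-d/r}$ as $\epsilon\to0$. For this classical estimate, see Yang and Barron (1999) and the references there. It gives $\Psi(t)\asymp t^{d/(2r+d)}$, which proves (1.3).

The upper bound does not require knowledge of $n$. For each $m\ge1$, take a net which attains $\Psi(2^m)$ to within $1$. Mix the uniform laws on these nets with weights proportional to $m^{-2}$, and apply (2.1). A further mixture handles countably many classes at once, at an additive cost depending only on the class.

*The leading constant.* Define
$$\kappa(\mathscr C)=\sup\limsup_{m\to\infty}\operatorname{tr}(A_{F_m}A_G^{-1}).$$
The supremum is over all sequences $F_m$ in $\mathscr C$ that converge weakly in $L^2(\mu)$, and $G$ denotes the weak limit.

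THEOREM 4.2. *In the setting of this section, for every nonempty $\mathscr C\subset\mathscr H$,*
$$\lim_{n\to\infty}\frac{\mathcal R_n(\mathscr C)}{\log n}=\sigma^2\kappa(\mathscr C).$$

PROOF. *Upper bound.* Put $\nu=|U|^2\mu$. Choose increasing finite partitions $\mathscr P_m$ which generate $\mathscr S$, such that $U/|U|$ oscillates by at most $1/m$ on each cell of $\mathscr P_m$. Here $0/0=0$. Let $\Pi_mF$ be the $\nu$-average of $F$ on each cell, with the value $a$ on $\nu$-null cells. For every cell $O$,
$$\Big|\int_O(F-\Pi_mF)UU'd\mu\Big|\le2b\nu(O)/m. \tag{4.4}$$

Fix $m$. Let $\pi$ be uniform on the functions that are constant on cells and take values in a fixed finite $1/m$-net of $[a,b]$. Write $C^{(m)}$ for constants that may also depend on this partition and net.

For $g_0=\Pi_mF$, (2.1) gives $\psi(g_0,t)\le C^{(m)}+t/m^2$. Also
$$\delta_j(g_0)\le b\sum_OE\Big|\sum_{n\in I_j}1_O(s_n)(F-g_0)(s_n)e_n^2\Big|\le Ct_j/m+C^{(m)}.$$
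Indeed, (4.4) bounds the compensator of each inner sum by $2b\nu(O)m^{-1}\operatorname{tr}W_j$. Its martingale part has variance at most $b^2\sum E|\Delta_n|^4\le C$.

Lemma 3.4 now gives $E\|h_j-g_0\|^2\le C/m+C^{(m)}/t_j$. By (4.4), $|B_{g_0}-A_{g_0}|\le C/m$. The maps $g\mapsto A_g,B_g,A_g^{-1}$ are Lipschitz on $\mathscr H$, so $p_j\le C/m+C^{(m)}/t_j$. Summing (3.19) yields
$$\limsup_n\frac{\mathcal R_n(\mathscr C)}{\log n}\le\sigma^2\sup_{F\in\mathscr C}\operatorname{tr}(A_FA_{\Pi_mF}^{-1})+Cm^{-1/2}. \tag{4.5}$$

Choose $F_m$ within $1/m$ of this supremum. Pass to a subsequence converging weakly to some $G$ in $L^2(\mu)$, and hence in $L^2(\nu)$. The $\Pi_m$ are orthogonal projections in $L^2(\nu)$ that converge strongly to the identity. Therefore $\Pi_mF_m\to G$ weakly in $L^2(\nu)$, and
$$A_{\Pi_mF_m}\ge2\int G\,(\Pi_mF_m)\,UU'd\mu-A_G\longrightarrow A_G.$$
Along this subsequence, the right side of (4.5) has upper limit at most $\sigma^2\kappa(\mathscr C)$.

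*Lower bound.* Let $F_m\in\mathscr C$ converge weakly to $G$. Pass to a subsequence which attains the upper limit in the definition of $\kappa$, and along which every power $F_m^r$, $r=0,1,2,\dots$, has a weak limit $G_r$.

For almost every $s$, the linear functional $u^r\mapsto G_r(s)$ is nonnegative on all polynomials that are nonnegative on $[a,b]$. To see this, use rational coefficients first and then approximate. Hence the $G_r(s)$ are the moments of a probability $Q_s$ on $[a,b]$, measurable in $s$. Put
$$\bar A=\int G_2UU'd\mu=\lim A_{F_m}.$$

Let $\Phi(s_1,\dots,s_n,u_1,\dots,u_n)$ be bounded, measurable in the $s_i$, and continuous in $(u_1,\dots,u_n)$. Then
$$\int\Phi(s_1,\dots,s_n,F_m(s_1),\dots,F_m(s_n))\,d\mu^n\to\iint\Phi\prod_iQ_{s_i}(du_i)\,d\mu^n. \tag{4.6}$$
This holds for products $\prod_i\phi_i(s_i)u_i^{r_i}$ with bounded $\phi_i$, and their span is dense in $L^1(\mu^n;C([a,b]^n))$. For unbounded $\Phi\ge0$, truncation shows that the lower limit of the left side is at least the right side.

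Fix $n$ and a procedure. For fixed $\beta,y_1,\dots,y_n$, apply the last statement to
$$\Phi=\Big(\sum_iu_i^2e_i^2\Big)\prod_i\varphi(y_i-u_ie_i).$$
Integrate against $p(\beta)\,d\beta\,dy$ and use Fatou's lemma. The worst cost over $\mathscr C$ is then at least the Bayes cost $\bar R=\sum_iE\,G_2(s_i)e_i^2$ of the same procedure in the model
$$Y_i=u_ie_i+\varepsilon_i,$$
in which each $u_i$ is drawn afresh from $Q_{s_i}$ and is not observed.

Let $q(y\mid e,Q)=\int\varphi(y-ue)Q(du)$, and let $\mathcal J(e,Q)=\int(\partial_eq)^2/q\,dy$. By the Cauchy-Schwarz inequality,
$$(\partial_eq)^2/q\le\sigma^{-4}\int u^2(y-ue)^2\varphi(y-ue)Q(du).$$
Thus $\mathcal J\le b^2/\sigma^2$. By dominated convergence, $\mathcal J$ is jointly continuous for $|e|\le1$ and $Q$ in the weakly compact set of probabilities on $[a,b]$. Also $\mathcal J(0,Q_s)=G(s)^2/\sigma^2$. Hence, for every $\delta>0$ there is a $C_\delta$ such that
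$$\mathcal J(e,Q_s)\le G(s)^2/\sigma^2+\delta+C_\delta e^2.$$

Let $\dot\ell_i$ be the gradient in $\beta$ of the logarithm of the joint density of $\beta$ and the first $i-1$ observations. It is a sum of orthogonal terms, and $\sum_iEe_i^2\le\bar R/a^2$. Therefore
$$E\dot\ell_i\dot\ell_i'\le(i-1)(\sigma^{-2}A_G+\delta I)+(C+C_\delta\bar R/a^2)I.$$
We may assume that $\bar R\le\log^2n$. For large $n$ and $\log^3n\le i\le n$, the right side is then at most $i(\sigma^{-2}A_G+2\delta I)$.

Let $\hat\beta_i'U$ be the projection of $x_i(\cdot)$ on the span of the coordinates of $U$ in $L^2(G_2\mu)$. Integration by parts in $\beta$ gives $E(\hat\beta_i-\beta)\dot\ell_i'=I$. This yields the van Trees inequality
$$E(\hat\beta_i-\beta)(\hat\beta_i-\beta)'\ge(E\dot\ell_i\dot\ell_i')^{-1}.$$
Consequently
$$E\,G_2(s_i)e_i^2\ge E(\hat\beta_i-\beta)'\bar A(\hat\beta_i-\beta)\ge i^{-1}\operatorname{tr}\{\bar A(\sigma^{-2}A_G+2\delta I)^{-1}\}.$$
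Sum over $\log^3n\le i\le n$, let $n\to\infty$, and then let $\delta\to0$. The bounds are uniform over procedures, so
$$\liminf_n\mathcal R_n(\mathscr C)/\log n\ge\sigma^2\operatorname{tr}(\bar AA_G^{-1}).$$
Taking the supremum over sequences completes the proof. □

COROLLARY 4.1. *In the setting of this section:*

(i) *$\kappa(\mathscr C)\ge k$, with equality if and only if $\mathscr C$ is totally bounded for $\|\cdot\|$.*

(ii) *Procedure* (2.2) *with a universal $\pi$ has worst cost $(k\sigma^2+o(1))\log n$ on every totally bounded class.*

(iii) *$\kappa(\mathscr C)\le k(a+b)^2/(4ab)$. Equality holds if $\mathscr C=\mathscr H$ and $\mu$ is nonatomic.*

PROOF. If $F_m\to G$ weakly, then
$$\operatorname{tr}(A_{F_m}A_G^{-1})=k+\operatorname{tr}(A_{F_m-G}A_G^{-1})+o(1).$$
The trace on the right lies between $b^{-2}\|F_m-G\|^2$ and $(a^2\lambda)^{-1}\|F_m-G\|^2$. Thus $\kappa\ge k$, and $\kappa=k$ exactly when every weakly convergent sequence in $\mathscr C$ converges for $\|\cdot\|$. Every sequence in $\mathscr C$ has a weakly convergent subsequence, so this is equivalent to total boundedness. This proves (i).

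If $\mathscr C$ is totally bounded, then for every $\epsilon>0$ it has a finite $\epsilon$-net drawn from the support of $\pi$. By (2.1), $\sup_{F\in\mathscr C}\psi(F,t)=o(t)$. Theorems 3.2 and 4.2 give (ii).

For (iii), note that $F_m^2\le(a+b)F_m-ab$, and that
$$(a+b)G-ab\le\frac{(a+b)^2}{4ab}G^2.$$
This is the usual argument for the Kantorovich inequality, and it gives the bound. If $\mu$ is nonatomic, take the $F_m$ to be independent random variables on $(S,\mu)$ with values $a$ and $b$ and with mean $G=2ab/(a+b)$. They converge weakly to $G$, and both inequalities become equalities. □

REMARK. Theorem 3.1 attains the constant $k\sigma^2$ at every fixed $F$. In the setting of this section, the same procedure attains it uniformly on every class where any procedure can.

## REFERENCES

ANBAR, D. (1978). A stochastic Newton-Raphson method. *J. Statist. Plann. Inference* **2** 153–163.

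CHEN, X., LEE, S., LIAO, Y., SEO, M. H., SHIN, Y., and SONG, M. (2023). SGMM: Stochastic approximation to generalized method of moments. arXiv:2308.13564.

GILL, R. D., and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1** 59–79.

HALL, P., and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic, New York.

HAUSSLER, D., and OPPER, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25** 2451–2492.

JACOBSON, D. H. (1973). Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. *IEEE Trans. Automat. Control* **18** 124–131.

KESKIN, N. B., and ZEEVI, A. (2014). Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Oper. Res.* **62** 1142–1167.

LAI, T. L. (1986). Asymptotically efficient adaptive control in stochastic regression models. *Adv. in Appl. Math.* **7** 23–45.

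LAI, T. L., and ROBBINS, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* **7** 1196–1221.

LAI, T. L., and ROBBINS, H. (1981). Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Z. Wahrsch. Verw. Gebiete* **56** 329–360.

MORSE, A. S. (1996). Supervisory control of families of linear set-point controllers, Part 1: Exact matching. *IEEE Trans. Automat. Control* **41** 1413–1431.

NEWEY, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. *Econometrica* **58** 809–837.

POLYAK, B. T., and JUDITSKY, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* **30** 838–855.

RAGINSKY, M. (2010). Divergence-based characterization of fundamental limitations of adaptive dynamical systems. arXiv:1010.2286.

RUPPERT, D. (1978). Stochastic approximation of an implicitly defined function. *Institute of Statistics Mimeo Series* #1164. Chapel Hill, North Carolina. Cited as described in Ruppert (1981).

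RUPPERT, D. (1981). Stochastic approximation of an implicitly defined function. *Ann. Statist.* **9** 555–566.

RUPPERT, D. (1988). Efficient estimations from a slowly convergent Robbins-Monro process. Technical Report 781, School of Operations Research and Industrial Engineering, Cornell Univ.

VALADIER, M. (1990). Young measures. In *Methods of Nonconvex Analysis. Lecture Notes in Math.* **1446** 152–188. Springer, Berlin.

VENTER, J. H. (1967). An extension of the Robbins-Monro procedure. *Ann. Math. Statist.* **38** 181–190.

WEI, C. Z. (1987). Multivariate adaptive stochastic approximation. *Ann. Statist.* **15** 1115–1130.

YANG, Y., and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

YU, Y., BANERJEE, M., and RITOV, Y. (2025). The root finding problem revisited: beyond the Robbins-Monro procedure. arXiv:2508.17591.

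ZHANG, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
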